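\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\EF}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\hSigma}{\hat{\Sigma}}
\newcommand{\halpha}{\hat{\alpha}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Bootstrap Hurdles for False Discovery Control\\ when Correlations Respond to Past Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multiple testing of many return series whose correlations may depend on past returns. Such feedback can defeat the cross-sectional bootstrap. Even if each of the $N$ series is i.i.d.\ standard normal, the bootstrap critical value can stay bounded while the largest statistic is about $\sqrt{2\log N}$. We show that the bootstrap can nevertheless be repaired for almost all portfolios. From the same bootstrap draws, we construct portfolio-specific hurdles for testing average conditional means. They control the false discovery rate in finite samples, assuming only a known bound on a marginal moment. For every covariance matrix with variances at most $s^2$, they are at most four times the critical values of any step-up method that is valid for Gaussian data with that covariance, up to additive terms. With an additive margin $y$, this comparison fails for at most a fraction $e^{-y^2/(8s^2)}$ of the portfolios. In factor models with boundedly many factors and vanishing residual covariances, the factor four improves to $1+o(1)$. In general, an exceptional set is unavoidable, and hurdles based on the realized covariance need a factor of at least $\sqrt{\pi/2}$.
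\end{abstract}

\section{Introduction}

A researcher who tests many investment strategies must raise the hurdle that a test statistic has to clear. When the strategies are strongly correlated, a much smaller increase should suffice. The standard way to measure this is to resample whole cross-sections of returns. This idea underlies the reality check \citep{white}, the study of luck and skill by \citet{ff}, and the false discovery rate (FDR) methods of \citet{hl} and \citet{source}.

\citet{source} assume that the errors of each portfolio are i.i.d.\ normal, and leave the dependence between portfolios unspecified. They then treat bootstrap draws as draws from the joint null distribution. This step is reasonable when the correlations are fixed in advance. In financial markets, however, correlations result from decisions. Managers change their risk in response to interim rankings \citep{bhs}, imitate one another, and close funds that perform poorly. None of this creates alpha, but it makes the correlations depend on the noise that the bootstrap is meant to reproduce.

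We ask whether observed correlation can still justify a lower hurdle. Our contributions are the following.
\begin{itemize}
\item We show that feedback can drive the size of the bootstrap maximum test, and the FDR of the Benjamini--Hochberg (BH) method, to one. In both examples each series is i.i.d.\ normal and all conditional correlations are nonnegative (Sections \ref{sec:model} and \ref{sec:setup}).
\item We propose hurdles, computed from bootstrap draws, that control the FDR for every return process satisfying a known marginal moment bound. The hypotheses concern average conditional means. No stationarity, mixing or factor structure is assumed (Section \ref{sec:method}).
\item We prove that, for every covariance matrix with bounded variances, these hurdles are within a factor four of any Gaussian-valid critical values. This holds up to additive terms and outside a small exceptional set of portfolios. The factor tends to one in factor models with boundedly many factors and vanishing residual covariances. In general, neither the exceptional set nor a factor larger than one can be avoided by hurdles based on the realized covariance (Section \ref{sec:power}).
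\end{itemize}

\subsection{Related work}

Resampling methods for the FDR go back to \citet{yb} and \citet{rsw}. High-dimensional bootstrap theory allows an arbitrary covariance when the periods are independent \citep{cckk}. Its martingale version requires the quadratic variation to be close to a deterministic matrix \citep{bo}, which feedback can violate. For jointly Gaussian statistics, BH can exceed its nominal level $q$ \citep{dobriban,lei}, but its FDR is $O(q\log(1/q))$ in every dimension \citep{wei}. We show that no dimension-free bound of this kind survives feedback. The methods of \citet{by} and \citet{wr} remain valid under any dependence, but do not use the observed correlation. Out-of-sample confirmation also remains valid, but its power relies on alphas that persist.

Comparing a martingale with a Gaussian vector that has its realized covariance is a decoupling problem. Such a comparison holds in UMD Banach spaces \citep{yaroslavtsev}, and fails for the maximum norm \citep{garling}. Our first example adapts the standard counterexample. Our main results say that the upper comparison is restored, with constant four, after removing a few coordinates that are identified by the realized covariance alone.

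Our hurdles are related to majorizing measures \citep{talagrand}. The closest martingale result is that of \citet{bdr}, who bound sequential Rademacher complexity by sequential majorizing measures. Our bound is computed on the observed path, and is compared with the ordinary Gaussian bootstrap at every rank. The proof draws on information-theoretic chaining \citep{ab,aav,ztl} and on the relation between information and causal estimation \citep{duncan,kzz}. The argument of Lemma \ref{lem:area} is adapted from the Bayesian proof of the majorizing measure theorem by \citet{zadik}; see also \citet{liu}.

\section{Cross-sectional resampling under feedback}\label{sec:model}

We observe $N$ portfolios over $T$ periods, and write $[N]=\{1,\dots,N\}$. Let $r_t=(r_{i,t})_{i\in[N]}$ be the benchmark-adjusted returns, adapted to a filtration $(\EF_t)$. Hedge ratios and position sizes may depend on the past. An inactive portfolio has return zero. Let $a_t=\Ex[r_t\mid\EF_{t-1}]$, and define
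\begin{equation}
\halpha_i=\frac1{\sqrt T}\sum_{t}r_{i,t},\qquad
\alpha_i=\frac1{\sqrt T}\sum_{t}a_{i,t},\qquad
u_i=\halpha_i-\alpha_i .
\end{equation}
Thus $\alpha_i$ is the rescaled alpha and $u_i$ is luck. When returns are scaled to unit volatility, $\halpha_i$ is on the scale of a $t$-statistic. We make one assumption.
\begin{itemize}
\item \textbf{Assumption 2.1 (marginal moments):} For known $p\ge2$ and $B<\infty$, we have $\Ex|r_{i,t}|^{2p}\le B^{2p}$ for all $i$ and $t$.
\end{itemize}

We use the multiplier form of the cross-sectional bootstrap. A draw is $Z=T^{-1/2}\sum_tG_tr_t$, with independent standard normal $G_t$. Given the data,
\begin{equation}
Z\sim\Normal(0,\hSigma),\qquad \hSigma=\frac1T\sum_t r_tr_t^\top .
\end{equation}
We call $\hSigma$ the realized covariance. The symbols $\Prob_*$ and $\Ex_*$ refer to $Z$ alone.

\subsection{Inconsistency of the bootstrap}

Call a return process a \emph{Gaussian null panel} if, given $\EF_{t-1}$, the vector $r_t$ is centered Gaussian with unit variances and nonnegative correlations. Every alpha is then zero, and each series $(r_{i,t})_{t\in[T]}$ is i.i.d.\ standard normal. In particular, Assumption 2.2 of \citet{source} holds as written.

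\begin{thm}{\rm (Failure of the bootstrap)}\label{thm:boot}
Let $N=d^d$ and $T=dn$ with $n\ge d$, and let $d\to\infty$. There are Gaussian null panels such that, with probability tending to one,
\[
\max_i\halpha_i\ge(1-o(1))\sqrt{2\log N},
\]
while $\Prob_*\big[\max_iZ_i>6+2\sqrt{\log(1/\delta)}\big]\le\delta$ for all $\delta\in(0,1)$.
\end{thm}

All proofs are in the appendix. The example is a tournament in which the leaders try different strategies and the losers move to a common one. At the end, the losers are nearly indistinguishable, so the bootstrap does not see how many chances there were to win. A longer sample does not help, since $n$ may be arbitrarily large.

\section{Multiple testing with hurdles}\label{sec:setup}

\subsection{Hypotheses and error rates}

Portfolio $i$ is null if $\alpha_i\le0$. This includes every portfolio whose conditional mean is never positive. Two-sided tests are obtained by appending the portfolios $-r_{i,t}$. The false discovery proportion (FDP) of a rejection set $R$ is $\#\{i\in R:\alpha_i\le0\}/\max(|R|,1)$, and the FDR is its expectation.

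We say that hurdles $(h_{i,k})_{i,k\in[N]}$ \emph{cover} $u$ if
\begin{equation}\label{eq:cover}
\#\{i:u_i>h_{i,k}\}<k\qquad\text{for every }k\in[N].
\end{equation}
In that case, the set $\{i:\halpha_i>h_{i,k}\}$ contains at most $k-1$ nulls. The case $k=1$ gives simultaneous lower confidence bounds for all the alphas.

\subsection{Step-up methods}

A step-up method has critical values $b_{i,m}\ge0$ that are nonincreasing in $m$. It rejects $\{i:\halpha_i>b_{i,m}\}$ for the largest $m$ at which this set has at least $m$ elements, and rejects nothing if there is no such $m$. The BH method \citep{bh} takes $b_{i,m}=\bar\Phi^{-1}(qm/N)$, where $\bar\Phi$ is the normal tail. With valid marginal $p$-values, dividing $q$ by about $\log N$ makes it valid under any dependence \citep{by}. Under feedback, no smaller power of $\log N$ suffices.

\begin{thm}{\rm (Failure of BH)}\label{thm:bh}
Fix $\gamma\in(0,1)$, and let $N\to\infty$ with $T\ge\log N$. There are Gaussian null panels on which BH at level $q=(\log N)^{-\gamma}$ has FDR tending to one.
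\end{thm}

Our benchmark for power is a researcher who faces no feedback and knows the covariance $\Sigma$. We call $b\in[0,\infty)^N$ \emph{Gaussian-valid at rank $m$} if
\begin{equation}\label{eq:valid}
\Prob_*\big[\#\{i:Z_i>b_i\}\ge m\big]\le\tfrac12,\qquad Z\sim\Normal(0,\Sigma).
\end{equation}
When all alphas are zero, the FDR is the probability of any rejection. Hence, if a step-up method has FDR at most $1/2$ when $\halpha\sim\Normal(0,\Sigma)$, then $(b_{i,m})_i$ satisfies Eq.~\eqref{eq:valid} for every $m$. This is so however the method is tuned to $\Sigma$.

\section{Our proposed method: HBoot}\label{sec:method}

\begin{algorithm}[t]
\caption{Hurdle Bootstrap (HBoot)}\label{alg}
\begin{algorithmic}
\Require Returns $(r_t)$, level $q\in(0,1)$, constants $p$ and $B$.
\Ensure Rejection set.
\State Set $\delta\leftarrow q/4$, and set $\Delta$ by Eq.~\eqref{eq:Delta}.
\For{$k=1,\dots,N$}
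\State Compute $h_{i,k}(\hSigma,\Delta)$ for all $i$ by Eq.~\eqref{eq:h}.
\State $R_k\leftarrow\{i:\halpha_i>h_{i,k}(\hSigma,\Delta)\}$.
\EndFor
\State Return $R_k$ for the largest $k$ such that $k-1\le q|R_k|/2$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} gives a low hurdle to a portfolio that is hard to tell apart from many others. It has two ingredients, which we define for any positive semidefinite $\Sigma$.

\textbf{1) Measuring how distinctive a portfolio is:}
Let $Z\sim\Normal(0,\Sigma)$ and $Z_0=0$. For $\lambda>0$ and $w\in[0,1]$, put
\begin{align}
L_{ij}&=\exp\Big\{\lambda(Z_j-Z_i)-\frac{\lambda^2}2\Var_*(Z_j-Z_i)\Big\},\\
D_i(\lambda,w)&=-\Ex_*\log\frac13\Big(w+L_{i0}+\frac1N\sum_{j=1}^NL_{ij}\Big).\label{eq:D}
\end{align}
To interpret this, write $\Sigma_{ij}=\langle e_i,e_j\rangle$ and $Z_i=\langle e_i,G\rangle$, where $e_0=0$ and $G$ has the standard normal density $\phi$. Then $L_{ij}=\phi(y-\lambda e_j)/\phi(y-\lambda e_i)$ at $y=\lambda e_i+G$. So $D_i$ measures how well a signal planted in portfolio $i$ can be distinguished from one planted in a random portfolio. Jensen's inequality, and keeping a single term in Eq.~\eqref{eq:D}, give
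\begin{equation}\label{eq:basic}
0\le D_i(\lambda,w)\le\log3+\min\{\log(1/w),\ \lambda^2\Sigma_{ii}/2\}.
\end{equation}

\begin{lem}{\rm (Dependence on the covariance)}\label{lem:cov}
Adding a positive semidefinite matrix to $\Sigma$ does not decrease $D_i(\lambda,w)$. If two covariance matrices differ by at most $\Delta$ in each entry, their values of $D_i(\lambda,w)$ differ by at most $2\lambda^2\Delta$.
\end{lem}

\textbf{2) Adding up over signal strengths:}
Let $\pi_n=1/(2n\log^2(en))$, so that $\sum_{n\ge1}\pi_n\le1$. For $x>0$, put
\[
w(x)=\pi_{\lceil N/x\rceil},\qquad \ell(x)=\log(3/w(x)).
\]
Note that $\ell(x)\sim\log(N/x)$ as $N/x\to\infty$. The next lemma is the key step. Its bound is evaluated at the random covariance of the very martingale that it controls.

\begin{lem}{\rm (Martingale inequality)}\label{lem:key}
Let $\xi_1,\dots,\xi_T\in\Real^N$ be random vectors such that $\xi_t$ and $-\xi_t$ have the same conditional law given $\xi_1,\dots,\xi_{t-1}$. Let $u=\sum_t\xi_t$, and compute $D_i$ from $\Sigma=\sum_t\xi_t\xi_t^\top$. Fix $\delta\in(0,1)$, $0<\lambda_0\le\dots\le\lambda_{n-1}$ and $0<\beta_0\le\dots\le\beta_n$. With probability at least $1-\delta$, for every $x>0$, fewer than $x$ indices $i$ satisfy
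\begin{equation}\label{eq:key}
u_i>\frac{\beta_0\Sigma_{ii}}2+\frac{\log(2/\delta)}{\beta_0}
+\sum_{l=0}^{n-1}D_i(\lambda_l,w(x))(\beta_{l+1}-\beta_l)\Big(\frac1{\lambda_l^2}+\frac1{\beta_l\beta_{l+1}}\Big)
+\frac{\ell(x)}{\beta_n}.
\end{equation}
\end{lem}

We use the lemma in two ways: with all signal strengths, and with a single one. For $\delta\in(0,1)$ and $\Delta\ge0$, let $z=\sqrt{2\log(4/\delta)}$ and
\begin{align}
H_{i,k}&=2\int_z^\infty\min\big\{D_i(\lambda,w(k/2))+2\lambda^2\Delta,\ \ell(k/2)\big\}\frac{d\lambda}{\lambda^2},\notag\\
H'_{i,k}&=\inf_{\lambda,\beta\in\{1,2,\dots\}}\Big\{\Big(1+\frac\beta{\lambda^2}\Big)\big(D_i(\lambda,0)+2\lambda^2\Delta\big)+\frac1\beta\,\ell\Big(\frac{k}{8\lambda^2\beta^2}\Big)+2\log(2\lambda\beta)\Big\},\notag\\
h_{i,k}(\Sigma,\Delta)&=\frac z2(1+\Sigma_{ii}+\Delta)+\min\{H_{i,k},H'_{i,k}\}.\label{eq:h}
\end{align}
These hurdles are nonincreasing in $k$. The tolerance $\Delta$ accounts for asymmetric returns and unknown alphas.

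\begin{thm}{\rm (Main theorem: validity)}\label{thm:main}
Let Assumption 2.1 hold, and set
\begin{equation}\label{eq:Delta}
\Delta=16p^3B^2\,T^{-1/2}(N^2/\delta)^{1/p}.
\end{equation}
With probability at least $1-2\delta$, the hurdles $h_{i,k}(\hSigma,\Delta)$ cover $u$. Consequently, Algorithm \ref{alg} satisfies $\Prob[\mathrm{FDP}>q/2]\le q/2$ and $\mathrm{FDR}\le q$, for all $N$ and $T$.
\end{thm}

For uniformly sub-exponential returns, one can take $p=2+\log(N^2/\delta)$ and $B=O(p)$. For fixed $\delta$, we then have $\Delta\log N\to0$ whenever $\log N=o(T^{1/12})$. We have not optimized this exponent.

\section{Statistical power}\label{sec:power}

If $m$ portfolios clear their hurdles $h_{i,k}$ with $k=\lceil qm/2\rceil$, Algorithm \ref{alg} rejects all of them. These hurdles therefore play the role of critical values at rank $m$. Since $k\ge\delta m$, the following results apply to them.

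\subsection{Arbitrary covariance}

\begin{thm}{\rm (Main theorem: a factor of four)}\label{thm:four}
There is an absolute constant $C$ with the following property. Let $s\ge1$ and $\max_i\Sigma_{ii}+\Delta\le s^2$. Let $b$ be Gaussian-valid for $\Sigma$ at rank $m\in[N]$, and let $k\ge\delta m$. For every $y\ge0$, all but at most $Ne^{-y^2/(8s^2)}$ portfolios satisfy
\begin{equation}\label{eq:four}
h_{i,k}(\Sigma,\Delta)\le4b_i+y+Cs^2z+\sqrt{32\,\Delta\,\ell(k/2)} .
\end{equation}
\end{thm}

The last term vanishes when $\Delta\log N\to0$, and the other additive terms do not involve $N$. For example, take $\Sigma=\hSigma$, and let every $b_i$ be the critical value of the reality check. Theorem \ref{thm:boot} shows that this value can be too small by a factor of order $\sqrt{\log N}$. Theorems \ref{thm:main} and \ref{thm:four} show that four times this value, plus the additive terms, is a valid simultaneous bound for $99\%$ of the portfolios. The matrix $\hSigma$ tells us which portfolios these are.

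The theorem also covers a competitor who knows a population covariance $\Sigma$. If $\hSigma$ is entrywise within $\Delta'$ of $\Sigma$, Lemma \ref{lem:cov} gives $h_{i,k}(\hSigma,\Delta)\le h_{i,k}(\Sigma,\Delta+\Delta')$.

\subsection{Factor models}

\begin{thm}{\rm (First-order optimality)}\label{thm:factor}
Fix $\delta$, $s$ and $\eps>0$. Consider a sequence of problems with $\max_i\Sigma_{ii}\le s^2$, $\Delta\to0$, $N/m\to\infty$ and $k\ge\delta m$.
\begin{enumerate}
\item[(a)] Eventually, every portfolio has $h_{i,k}(\Sigma,\Delta)\le(\sqrt{\Sigma_{ii}}+\eps)\sqrt{2\log(N/m)}$.
\item[(b)] Suppose that $\Sigma=F+\Psi$, where $F$ and $\Psi$ are positive semidefinite, $F$ has bounded rank, and $\max_{i\ne j}|\Psi_{ij}|\to0$. Let $b$ be Gaussian-valid at rank $m$. Then all but $o(N)$ portfolios satisfy
\[
h_{i,k}(\Sigma,\Delta)\le(\sqrt{\Psi_{ii}}+\eps)\sqrt{2\log(N/m)},\qquad
b_i\ge(\sqrt{\Psi_{ii}}-\eps)\sqrt{2\log(N/m)}.
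\]
\end{enumerate}
\end{thm}

By part (a), no hurdle exceeds the BH critical value to first order, even in the exceptional set. By part (b), a typical portfolio pays only for its idiosyncratic variance, and Gaussian-valid critical values cannot do better. The factor structure is needed only in the realized covariance, and it is not an input to the algorithm.

\subsection{Lower bounds}

\begin{thm}{\rm (The price of feedback)}\label{thm:lower}
Fix $\delta,\eps\in(0,1)$. In each part, let $(h_i)$ be hurdles such that $\Prob[u_i>h_i\text{ for some }i]\le\delta$ on the panels in question, and let $d\to\infty$.
\begin{enumerate}
\item[(a)] On the panels of Theorem \ref{thm:boot}, with probability at least $1-\delta-o(1)$, the constant $b_i=8$ is Gaussian-valid for $\hSigma$ at rank one, but $\max_ih_i\ge(1-\eps)\sqrt{2\log N}$.
\item[(b)] There are uniformly bounded martingale-difference panels with $N=2^d$, arbitrarily large $T$, and $\max_i\hSigma_{ii}\le1+o_\Prob(1)$, such that the bootstrap median of $\max_iZ_i$ is at most $(\sqrt{2/\pi}+o_\Prob(1))\sqrt d$. On these panels, if the hurdles are functions of $\hSigma$, the expected fraction of portfolios with $h_i\ge(1-\eps)\sqrt d$ is at least $1-\delta-o(1)$.
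\end{enumerate}
\end{thm}

By part (a), no valid method satisfies Eq.~\eqref{eq:four} for all portfolios, whatever constant replaces four. By part (b), the best constant for typical portfolios, among hurdles based on $\hSigma$, lies between $\sqrt{\pi/2}$ and $4$.

\section{Conclusion}

When correlations respond to past returns, the cross-sectional bootstrap need not approximate the null distribution. It still contains enough information to bound the luck of a typical portfolio at the cost of a constant factor. HBoot turns this into finite-sample FDR control under a marginal moment bound.

\textbf{Limitations:} Our comparisons concern the size of the hurdles. They do not say that HBoot makes the same rejections as a Gaussian method. The additive constants are large, and we do not claim an improvement over the Benjamini--Yekutieli method at common sample sizes. We have run no simulations. We treat the bootstrap expectations and Eq.~\eqref{eq:h} as exactly computed. Hedge ratios estimated from the full sample are not covered. The exact constant between $\sqrt{\pi/2}$ and $4$ remains open.

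\appendix

\section{Standard results}

We use the chain rule and convexity of the Kullback--Leibler divergence $\KL$, together with the following facts.
\begin{itemize}
\item \textbf{I-MMSE} \citep{gsv}. Let $X$ be a bounded random vector and $G$ an independent standard normal vector. The function $\mmse(\lambda)=\Ex\|X-\Ex[X\mid\lambda X+G]\|^2$ is nonincreasing, and the mutual information is $I(X;\lambda X+G)=\int_0^\lambda v\,\mmse(v)\,dv$.
\item \textbf{Burkholder's inequality} \citep{burkholder}. For real martingale differences $d_n$ and $p\ge2$, each of $\|\sum_nd_n\|_p$ and $\|(\sum_nd_n^2)^{1/2}\|_p$ is at most $p-1$ times the other.
\item \textbf{Gaussian concentration.} A maximum of jointly Gaussian variables with variances at most $s^2$ has variance at most $s^2$. It deviates from its mean by $y$ or more in a given direction with probability at most $e^{-y^2/(2s^2)}$.
\item \textbf{Sudakov--Fernique inequality.} If $Z_1,\dots,Z_n$ are centered and jointly Gaussian, and $\Var(Z_i-Z_j)\ge2v^2$ for $i\ne j$, then $\Ex\max_iZ_i\ge v\mu_n$. Here $\mu_n\sim\sqrt{2\log n}$ is the expected maximum of $n$ independent standard normals.
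\end{itemize}

\section{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:boot}]
Index the portfolios by words $i=(i_1,\dots,i_d)\in[d]^d$. Split time into $d$ stages of $n$ periods, and take $d+1$ independent streams of i.i.d.\ standard normals, numbered $0,\dots,d$. Let $i_l^\star\in[d]$ be the stream in $[d]$ with the largest sum during stage $l$. In stage $l$, portfolio $i$ earns stream $i_l$ if $(i_1,\dots,i_{l-1})=(i_1^\star,\dots,i_{l-1}^\star)$, and stream $0$ otherwise. The assignment depends only on the past, so this is a Gaussian null panel.

The statistic $\halpha_{i^\star}$ is $d^{-1/2}$ times a sum of $d$ independent maxima of $d$ standard normals. Its mean is $\sqrt d\mu_d\sim\sqrt{2\log N}$ and its variance is at most one. This proves the first claim.

Since $n\ge d$, a chi-squared tail bound shows that, with probability tending to one, every stream has sum of squares at most $2n$ in every stage. On this event $\hSigma_{ii}\le2$. For some $l$, each portfolio agrees with $i^\star$ before stage $l$, earns a stream in $[d]$ during stage $l$, and earns stream $0$ afterwards. Split $Z_i$ into these three parts.

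The first part is a partial sum of one sequence of independent centered Gaussians with total variance at most $2$. The same holds for the third part, in reversed time. By Doob's inequality, each has expected maximum at most $2\sqrt2$. The middle part is one of $d^2$ Gaussians with variance at most $2/d$. Hence
\[
\Ex_*\max_iZ_i\le4\sqrt2+\sqrt{8\log(d)/d}\le6
\]
for large $d$. Gaussian concentration gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bh}]
Choose $\eps\in(0,1/2)$ with $(1+\eps)^2\gamma<1$. Let $\kappa=\log(4/q)\sim\gamma\log\log N$. The second stage consists of the last $\lceil2\kappa T/\log N\rceil$ periods, which form a fraction $\tau\sim2\kappa/\log N$ of the sample. In the first stage, all returns are independent standard normals.

Rank the portfolios by first-stage performance, best first. For each $l$ with $N^{1/2-\eps}\le2^l\le N^{1/2}$, let ranks $2^l+1,\dots,2^{l+1}$ form group $l$. In the second stage, each group shares one normal stream. Different groups and all remaining portfolios are independent. This is a Gaussian null panel.

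Let $x_l=\bar\Phi^{-1}(2^{l+2}/N)$. By Chebyshev's inequality, at least $2^{l+1}$ standardized first-stage sums exceed $x_l$, except with probability $2^{-l}$. So with probability tending to one, for all $l$, every member of group $l$ has
\[
\halpha_i\ge\sqrt{1-\tau}\,x_l+\sqrt\tau\,g_l,
\]
where the $g_l$ are independent standard normals. We have $\bar\Phi(x_l+\kappa/x_l)\le e^{-\kappa}\bar\Phi(x_l)=q2^l/N$. Thus BH makes a rejection if, for some $l$,
\[
g_l>\tau^{-1/2}\big\{(1-\sqrt{1-\tau})x_l+\kappa/x_l\big\}.
\]
Since $1-o(1)\le x_l^2/\log N\le1+2\eps+o(1)$, the right side is eventually at most $(1+\eps)\sqrt{2\kappa}$. The number of groups is of order $\log N$, so $\max_lg_l/\sqrt{2\log\log N}\to1$ in probability. Hence BH rejects with probability tending to one, and all its rejections are false.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cov}]
Interpolate linearly between the two matrices, and denote derivatives along this path by a dot. Let $\Gamma$ be the covariance of $(Z_j-Z_i)_{j=0}^N$. Let $\rho_j$ be the share of the term containing $L_{ij}$ in the sum inside the logarithm in Eq.~\eqref{eq:D}, so that $\sum_j\rho_j\le1$. Gaussian integration by parts gives
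\[
-\dot D_i=\frac{\lambda^2}2\Ex_*\Big[\sum_j\rho_j\dot\Gamma_{jj}-\sum_{j,j'}\rho_j\rho_{j'}\dot\Gamma_{jj'}\Big]-\frac{\lambda^2}2\Ex_*\sum_j\rho_j\dot\Gamma_{jj},
\]
where the last term comes from the variance in the definition of $L_{ij}$. Therefore $\dot D_i=\frac{\lambda^2}2\Ex_*[c^\top\dot\Sigma c]$ with $c=\sum_j\rho_j(\mathbf 1_j-\mathbf 1_i)$. Here $\mathbf 1_j$ is the $j$th unit vector and $\mathbf 1_0=0$. Since $\|c\|_1\le2$, both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
The right side of Eq.~\eqref{eq:key} is nonincreasing in $x$, and counts are integers. So it suffices to treat $x=k\in[N]$. Suppose that the failure event has probability greater than $\delta$. Intersecting it with $\{\max_i\Sigma_{ii}\le R\}$ for a large $R$ gives an event $\mathcal B$ that still has probability greater than $\delta$. We will condition on $\mathcal B$, select an index that satisfies Eq.~\eqref{eq:key}, and show that the reverse inequality holds in expectation.

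\emph{Step 1: change of measure.}
Let $\sigma_t$ be independent fair signs, and put $v_t=\sigma_t\xi_t$. By conditional symmetry, $\sigma_t$ is a fair sign given $(v_{\le t},\sigma_{<t})$. Let $J=(J_1,\dots,J_N)$ be i.i.d.\ uniform on $[N]$ and independent of everything else. Let $P$ be the law of $\omega=(J,v,\sigma)$.

Define a new law $Q$ as follows. Draw $(v,\sigma)$ conditionally on $\mathcal B$. Let $k$ be the smallest integer at which the claim fails, and let $A$ consist of the first $k$ indices that satisfy Eq.~\eqref{eq:key} with $x=k$. Draw $I$ uniformly from $A$. Draw $J$ as before, and then overwrite with $I$ a uniformly chosen one of its first $M=\lceil N/k\rceil$ entries.

Given $(v,\sigma)$, the density of $J$ with respect to its $P$-law is $\frac N{kM}\#\{j\le M:J_j\in A\}$. The $Q$-mean of this density is $\frac N{kM}(1+(M-1)k/N)\le2$. By Jensen's inequality and the chain rule,
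\begin{equation}\label{eq:kappa}
\KL(Q_\omega\|P)\le\kappa:=\log(2/\delta).
\end{equation}
From now on, $\Ex$ is taken under $Q$. Write $e_i=(v_{i,t})_{t\in[T]}$, so that $\Sigma_{ij}=\langle e_i,e_j\rangle$. Put $X=e_I$. Then $X$ is bounded, and $u_I=\langle\sigma,X\rangle$.

\emph{Step 2: revealing $X$ gradually.}
Let $W_1,\dots,W_T$ be Brownian motions, independent of each other and of everything above. Put $Y_t(\eta)=\eta X_t+W_t(\eta)$ and
\[
\mathcal G_t^\lambda=\text{the $\sigma$-field generated by }J,\ v_{\le t},\ \sigma_{<t},\text{ and }\{Y_{t'}(\eta):t'\le t,\ \eta\le\lambda^2\}.
\]
These fields increase with $\lambda$. Define vectors in $\Real^T$ by
\[
\hat X_t^\lambda=\Ex[X_t\mid\mathcal G_t^\lambda],\qquad \hat\sigma_t^\lambda=\Ex[\sigma_t\mid\mathcal G_t^\lambda].
\]
Let $\bar D(\lambda)=\Ex D_I(\lambda,w(k))$ and $\bar\ell=\Ex\,\ell(k)$. Eq.~\eqref{eq:basic} gives $\bar D(\lambda)\le\bar\ell<\infty$. We claim that
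\begin{equation}\label{eq:two}
\Ex\|X-\hat X^\lambda\|^2\le\frac{2\bar D(\lambda)}{\lambda^2},\qquad
\Ex\|\hat\sigma^\lambda\|^2\le2\kappa+2\bar D(\lambda).
\end{equation}

Fix $\lambda$ and put $y_t=Y_t(\lambda^2)/\lambda$, so that $y$ is $\lambda X$ plus independent standard normal noise. The Brownian bridges on $[0,\lambda^2]$ are independent of $(\omega,I,y)$. Hence the conditional expectations above are those given $(\mathcal H_t,y_t)$, where $\mathcal H_t$ is generated by $(J,v_{\le t},\sigma_{<t},y_{<t})$. Consider the probability density
\[
g(y)=g_0\,\phi(y)+\frac1{3N}\sum_{j=1}^N\phi(y-\lambda e_j)+\frac13\sum_{j=1}^N\pi_j\,\phi(y-\lambda e_{J_j}),
\]
where $g_0\ge1/3$ is the remaining mass. Since $I$ is among $J_1,\dots,J_M$, the last sum is at least $w(k)\phi(y-\lambda X)$. By the definition of $D_i$,
\begin{equation}\label{eq:ref}
\Ex\log\frac{\phi(y-\lambda X)}{g(y)}\le\bar D(\lambda).
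\end{equation}
The density $g$ is a mixture of product densities with fixed weights. So its marginal density of $y_{\le t}$ depends on $\omega$ only through $(J,v_{\le t})$. In particular, its conditional density $g_t$ of $y_t$ given $y_{<t}$ is $\mathcal H_t$-measurable.

The left side of Eq.~\eqref{eq:ref} equals $\sum_t\Ex\log\{\phi(y_t-\lambda X_t)/g_t(y_t)\}$. Replacing $g_t$ by the true conditional density of $y_t$ given $\mathcal H_t$ can only decrease the $t$th term. After this replacement, the term is the conditional mutual information of $X_t$ and $y_t$ given $\mathcal H_t$. By I-MMSE, applied conditionally, it is at least $\frac{\lambda^2}2\Ex(X_t-\hat X_t^\lambda)^2$. Summing over $t$ proves the first bound in Eq.~\eqref{eq:two}.

For the second bound, let $P'$ be the law under which $\omega\sim P$ and $y$ has conditional density $g$. Eqs.~\eqref{eq:kappa} and \eqref{eq:ref}, with convexity of $\KL$, give $\KL(Q_{\omega,y}\|P')\le\kappa+\bar D(\lambda)$. Under $P'$, the sign $\sigma_t$ is fair given $(\mathcal H_t,y_t)$, because the law of $y_{\le t}$ given $\omega$ depends only on $(J,v_{\le t})$. Apply the chain rule in the order $J,v_1,y_1,\sigma_1,v_2,y_2,\sigma_2,\dots$, and keep only the terms for the signs. A sign with mean $\theta$ has divergence at least $\theta^2/2$ from a fair sign. Thus $\frac12\Ex\|\hat\sigma^\lambda\|^2\le\kappa+\bar D(\lambda)$.

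\emph{Step 3: chaining.}
Take any $\lambda_n\ge\lambda_{n-1}$. For $0\le l\le n$, let
\[
c_l=\Ex\|X-\hat X^{\lambda_l}\|^2,\qquad E_l=\Ex\|\hat\sigma^{\lambda_l}\|^2,
\]
and put $c_{-1}=\Ex\|X\|^2=\Ex\Sigma_{II}$ and $E_{-1}=0$. For each $t$, both $\hat X_t^{\lambda_l}$ and $\hat\sigma_t^{\lambda_l}$ are martingales in $l$ for the same filtration. Increments at different levels are therefore orthogonal. At level $l$, the increments have mean squared norms $c_{l-1}-c_l$ and $E_l-E_{l-1}$, where level $0$ is counted as an increment from zero. Using $\langle a,b\rangle\le\frac{\beta_l}2\|a\|^2+\frac1{2\beta_l}\|b\|^2$ and summing by parts,
\begin{align*}
\Ex\langle\sigma,\hat X^{\lambda_n}\rangle=\Ex\langle\hat\sigma^{\lambda_n},\hat X^{\lambda_n}\rangle
&\le\sum_{l=0}^n\Big\{\frac{\beta_l}2(c_{l-1}-c_l)+\frac{E_l-E_{l-1}}{2\beta_l}\Big\}\\
&\le\frac{\beta_0c_{-1}}2+\sum_{l=0}^{n-1}(\beta_{l+1}-\beta_l)\Big\{\frac{c_l}2+\frac{E_l}{2\beta_l\beta_{l+1}}\Big\}+\frac{E_n}{2\beta_n}.
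\end{align*}
Insert Eq.~\eqref{eq:two}, and use $\bar D(\lambda_n)\le\bar\ell$ in the last term. The terms containing $\kappa$ add up to $\kappa/\beta_0$. As $\lambda_n\to\infty$, we have $c_n\to0$, so the left side tends to $\Ex u_I$. Hence $\Ex u_I$ is at most the expectation of the right side of Eq.~\eqref{eq:key} at $(i,x)=(I,k)$. But Eq.~\eqref{eq:key} holds at $(I,k)$ almost surely under $Q$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: symmetric increments.}
We first show that, in the setting of Lemma \ref{lem:key}, the hurdles $h_{i,k}(\Sigma,0)$ cover $u$ with probability at least $1-\delta$.

Apply the lemma at level $\delta/2$, with $\beta_l=\lambda_l=z+l/\nu$ and $n=\nu^2$. Note that $\log(4/\delta)/z=z/2$. The function $D_i$ is bounded and continuous in $\lambda$. So as $\nu\to\infty$, the right side of Eq.~\eqref{eq:key} at $x=k/2$ converges to $\frac z2(1+\Sigma_{ii})+H_{i,k}$. By Fatou's lemma, with probability at least $1-\delta/2$, for every $k$, fewer than $k/2$ indices exceed this limit.

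Next, for positive integers $\lambda$ and $\beta$, apply the lemma at level $\delta/(8\lambda^2\beta^2)$ with $n=1$, $\lambda_0=\lambda$, $\beta_0=z$ and $\beta_1=z+\beta$. Take $x=k/(8\lambda^2\beta^2)$. Since $z\ge1$ and $D_i(\lambda,w)\le D_i(\lambda,0)$, the right side of Eq.~\eqref{eq:key} is at most $\frac z2(1+\Sigma_{ii})$ plus the expression in the infimum that defines $H'_{i,k}$. We have $\sum_{\lambda,\beta}1/(8\lambda^2\beta^2)<1/2$. Summing both the failure probabilities and the numbers of exceedances, we find that with probability at least $1-\delta/2$, for every $k$, fewer than $k/2$ indices exceed $\frac z2(1+\Sigma_{ii})+H'_{i,k}$. The two statements together give Eq.~\eqref{eq:cover}.

\emph{Step 2: embedding general returns.}
The theorem concerns only the law of $(a_1,r_1,\dots,a_T,r_T)$. We may therefore generate these vectors in order, each as a measurable function of the earlier ones and a fresh uniform variable. Let $\EF_{t,n}$ be generated by the uniforms used up to and including that of $a_t$, and by the first $n$ binary digits of the uniform used for $r_t$. Then $\Ex[r_t\mid\EF_{t,0}]=a_t$. For $n\ge1$, put
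\[
\xi_{t,n}=\Ex[r_t\mid\EF_{t,n}]-\Ex[r_t\mid\EF_{t,n-1}].
\]
Given $\EF_{t,n-1}$, this vector is a mean-zero function of one fair bit, so it is symmetric. Moreover, $\sum_n\xi_{t,n}=r_t-a_t$ almost surely and in $L^{2p}$. Define
\[
S_t=\sum_n\xi_{t,n}\xi_{t,n}^\top,\qquad \Sigma^\circ=\frac1T\sum_tS_t.
\]
Apply Step 1 to the vectors $\xi_{t,n}/\sqrt T$ with $n\le\nu$, in lexicographic order. Their realized covariance is below $\Sigma^\circ$ in the positive semidefinite order, and their sum tends to $u$ as $\nu\to\infty$. By Lemma \ref{lem:cov} and Fatou's lemma, the hurdles $h_{i,k}(\Sigma^\circ,0)$ cover $u$ with probability at least $1-\delta$.

\emph{Step 3: passing to the observed covariance.}
The matrices $d_t=r_tr_t^\top-a_ta_t^\top-S_t$ satisfy $\Ex[d_t\mid\EF_{t,0}]=0$, so they are martingale differences. Since $\|r_{i,t}-a_{i,t}\|_{2p}\le2B$, the Cauchy--Schwarz and Burkholder inequalities give $\|(S_t)_{ij}\|_p\le4(2p-1)^2B^2$. Hence $\|(d_t)_{ij}\|_p\le16p^2B^2$. A second use of Burkholder's inequality gives
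\[
\Big\|\frac1T\sum_t(d_t)_{ij}\Big\|_p\le\frac{16p^3B^2}{\sqrt T}.
\]
By Markov's inequality and a union bound, with probability at least $1-\delta$, the matrix $\hSigma$ is entrywise within $\Delta$ of $\Sigma^\circ+T^{-1}\sum_ta_ta_t^\top$. On this event, Lemma \ref{lem:cov} gives $h_{i,k}(\Sigma^\circ,0)\le h_{i,k}(\hSigma,\Delta)$ for all $i$ and $k$. This proves the covering statement.

Every null $i\in R_k$ has $u_i\ge\halpha_i>h_{i,k}$. On the covering event, the selected set thus has FDP at most $(k-1)/\max(|R_k|,1)\le q/2$. The complement of this event has probability at most $2\delta=q/2$. Hence $\mathrm{FDR}\le q$.
\end{proof}

The comparison with Gaussian critical values rests on the following lemma.

\begin{lem}{\rm (Information and Gaussian maxima)}\label{lem:area}
Let $x_1,\dots,x_n$ be vectors, let $b_1,\dots,b_n$ be reals with average $\bar b$, and let $G$ be standard normal. Define
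\[
K_l(\lambda)=-\Ex\log\frac1n\sum_{j=1}^n\exp\Big\{\lambda\langle x_j-x_l,G\rangle-\frac{\lambda^2}2\|x_j-x_l\|^2\Big\}.
\]
Then $K_l\ge0$, and
\[
\frac1n\sum_l\int_0^\infty\frac{K_l(\lambda)}{\lambda^2}\,d\lambda\le2\Big(\Ex\max_l\{\langle x_l,G\rangle-b_l\}+\bar b\Big).
\]
\end{lem}

\begin{proof}
Each $K_l$ is a Kullback--Leibler divergence, so it is nonnegative. Let $U$ be uniform on $[n]$ and independent of $G$, and put $X=x_U$. The average of the $K_l(\lambda)$ is $I(X;\lambda X+G)$. By I-MMSE and Tonelli's theorem, the left side equals $\int_0^\infty\mmse(\lambda)\,d\lambda$. Define
\[
f(\lambda)=\Ex\max_l\Big\{\langle x_l,G\rangle-b_l-\frac\lambda2\|x_l-X\|^2\Big\}.
\]
The smallest maximizer $\hat l(\lambda)$ also maximizes $\langle x_l,\lambda X+G\rangle-b_l-\frac\lambda2\|x_l\|^2$. It is therefore a function of $\lambda X+G$. The maximum is piecewise linear in $\lambda$, so
\[
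f(0)-f(\Lambda)=\frac12\int_0^\Lambda\Ex\|x_{\hat l(\lambda)}-X\|^2\,d\lambda\ge\frac12\int_0^\Lambda\mmse(\lambda)\,d\lambda.
\]
Choosing $l=U$ shows that $f(\Lambda)\ge-\bar b$. Let $\Lambda\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
Throughout, $C$ denotes absolute constants. We repeatedly use the identity
\begin{equation}\label{eq:int}
2\int_0^\infty\min\{a,c\lambda^2\}\frac{d\lambda}{\lambda^2}=4\sqrt{ac}.
\end{equation}
For $a\ge0$, put $\Theta_i(a)=2\int_z^\infty D_i(\lambda,e^{-a})\lambda^{-2}\,d\lambda$. Let $a_0=\log(N/m)$.

\emph{Step 1: reduction to $\Theta_i(a_0)$.}
By Eq.~\eqref{eq:D}, the function $\Theta_i$ is nonnegative, nondecreasing and concave, with slope at most $2/z$. Eqs.~\eqref{eq:basic} and \eqref{eq:int} give
\begin{equation}\label{eq:crude}
\Theta_i(a)\le3+s\sqrt{8a}.
\end{equation}
Since $k\ge\delta m$, we have $\lceil2N/k\rceil\le4N/(\delta m)$. Hence $\log(1/w(k/2))\le a_0+2\log(1+a_0)+2z^2$. The term $2z^2$ increases $\Theta_i$ by at most $4z$. By concavity and Eq.~\eqref{eq:crude}, the slope beyond $a_0$ is at most $\min\{2,(3+s\sqrt{8a_0})/a_0\}$. So the term $2\log(1+a_0)$ increases $\Theta_i$ by at most $Cs$. Finally, by Eq.~\eqref{eq:int}, the tolerance $\Delta$ increases $H_{i,k}$ by at most $\sqrt{32\Delta\ell(k/2)}$. Therefore
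\begin{equation}\label{eq:red}
h_{i,k}(\Sigma,\Delta)\le\Theta_i(a_0)+Cs^2z+\sqrt{32\,\Delta\,\ell(k/2)}.
\end{equation}

\emph{Step 2: every set contains a portfolio with a low hurdle.}
Let $A\subseteq[N]$ be nonempty, and put $a=\log(N/|A|)$. We claim that some $i\in A$ satisfies
\begin{equation}\label{eq:claim}
\Theta_i(a_0)\le4b_i+s\sqrt{8a}+Cs.
\end{equation}
If $|A|<2m$, then $a_0\le a+\log2$, and the claim follows from Eq.~\eqref{eq:crude} and $b_i\ge0$.

Otherwise, let $n=\lfloor|A|/(2m)\rfloor\ge|A|/(4m)$. Draw $J_1,\dots,J_n$ independently and uniformly from $A$, and put $V(J)=\Ex_*\max_l(Z_{J_l}-b_{J_l})$. By Eq.~\eqref{eq:valid}, with probability at least $1/2$, fewer than $m$ indices have $Z_i>b_i$. Given this, the sample avoids all of them with probability at least $1/2$. So $\max_l(Z_{J_l}-b_{J_l})\le0$ with probability at least $1/4$. If $V(J)>3s$, Gaussian concentration makes the conditional probability of this event less than $1/8$. Hence
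\begin{equation}\label{eq:V}
\Prob[V(J)\le3s]\ge1/8.
\end{equation}

Fix $l$ and $\lambda$, and write $i=J_l$. Let
\[
U_l=\frac1n\sum_{j=1}^nL_{iJ_j},\qquad U_l^\circ=\frac13\Big(\frac mN+L_{i0}+\frac1N\sum_{j=1}^NL_{ij}\Big).
\]
Then $D_i(\lambda,m/N)=-\Ex_*\log U_l^\circ$. Also, $-\Ex_*\log U_l$ is the quantity $K_l(\lambda)$ of Lemma \ref{lem:area} for the vectors $e_{J_1},\dots,e_{J_n}$. Since $L_{ii}=1$,
\[
\Ex[U_l\mid Z,J_l]\le\frac1n+\frac1{|A|}\sum_{j\in A}L_{ij}\le12e^aU_l^\circ .
\]
So $\zeta_l(\lambda)=\Ex_*[U_l/(12e^aU_l^\circ)]\ge0$ has mean at most one. Using $\log x\le x$,
\[
D_i(\lambda,m/N)\le K_l(\lambda)+a+\log12+\zeta_l(\lambda).
\]
By Eq.~\eqref{eq:basic}, this remains true with $\min\{a,s^2\lambda^2/2\}$ in place of $a$. Integrate against $2\lambda^{-2}d\lambda$ over $[z,\infty)$, and average over $l$. Lemma \ref{lem:area} and Eq.~\eqref{eq:int} give
\[
\frac1n\sum_l\{\Theta_{J_l}(a_0)-4b_{J_l}\}\le4V(J)+s\sqrt{8a}+2\log12+\frac2n\sum_l\int_z^\infty\frac{\zeta_l(\lambda)}{\lambda^2}\,d\lambda.
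\]
The last term has mean at most $2$, so it exceeds $18$ with probability at most $1/9$. By Eq.~\eqref{eq:V}, there is a sample for which it is at most $18$ and $V(J)\le3s$. This proves Eq.~\eqref{eq:claim}.

\emph{Step 3: counting the exceptions.}
Let $A=\{i:\Theta_i(a_0)>4b_i+y+Cs\}$, with the constant from Eq.~\eqref{eq:claim}. If $A$ is nonempty, then $y<s\sqrt{8\log(N/|A|)}$. Thus $|A|\le Ne^{-y^2/(8s^2)}$, and Eq.~\eqref{eq:red} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:factor}]
Put $a_0=\log(N/m)\to\infty$. Suppose that, for a fixed integer $\lambda$, we have $D_i(\lambda,0)+2\lambda^2\Delta\le\lambda^2\psi/2$, where $\psi$ stays in a compact subset of $(0,\infty)$. Choose $\beta=\lceil\sqrt{2a_0/\psi}\rceil$ in $H'_{i,k}$. Since $\ell(k/(8\lambda^2\beta^2))\le a_0+O(\log a_0)$, we obtain
\begin{equation}\label{eq:one}
h_{i,k}(\Sigma,\Delta)\le\sqrt{2\psi a_0}+O(\log a_0).
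\end{equation}
By Eq.~\eqref{eq:basic}, a large fixed $\lambda$ eventually allows $\psi=\Sigma_{ii}+\eps^2/4$. This proves (a).

\emph{Upper bound in (b).}
Write $e_i=f_i+g_i$, where the $f_i$ and the $g_i$ lie in orthogonal subspaces and have Gram matrices $F$ and $\Psi$. The $f_i$ lie in a ball of bounded radius and dimension. Partition the portfolios into a bounded number $K$ of cells, on each of which the $f_i$ have diameter at most $\eps/4$. Fix $c>0$ and discard the cells with fewer than $cN/K$ members. This discards at most $cN$ portfolios.

Let $i$ belong to a remaining cell $A$. In Eq.~\eqref{eq:D}, keep only the terms with $j\in A$. For these terms, $\|e_j-e_i\|^2\le\eps^2/16+\Psi_{ii}+\Psi_{jj}+o(1)$. The term $\langle e_i,G\rangle$ has mean zero. The terms $\langle f_j,G\rangle$ can be removed by Jensen's inequality, since log-sum-exp is convex. For fixed $\lambda$, this gives
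\[
D_i(\lambda,0)\le\log\frac{3K}c+\frac{\lambda^2}2\Big(\Psi_{ii}+\frac{\eps^2}{16}\Big)+o(1)-\Ex_*\log U,
\qquad U=\frac1{|A|}\sum_{j\in A}e^{\lambda\langle g_j,G\rangle-\lambda^2\Psi_{jj}/2}.
\]
Here $\Ex_*U=1$. Also $\Var_*U\to0$, because $|A|\to\infty$ and the off-diagonal entries of $\Psi$ vanish. Jensen's inequality gives $\Ex_*U^{-2}\le e^{3\lambda^2s^2}$. Hence $-\Ex_*\log U\le\Ex_*[(1-U)/U]\to0$. A large fixed $\lambda$ thus allows $\psi=\Psi_{ii}+\eps^2/4$ in Eq.~\eqref{eq:one}. Since $c$ is arbitrary, the upper bound follows.

\emph{Lower bound in (b).}
Suppose that it fails for a fixed positive fraction of the portfolios along a subsequence. By pigeonholing the values $\sqrt{\Psi_{ii}}$, we find $v>0$ and sets $A$ with $|A|\ge cN$ for some $c>0$, on which
\[
\sqrt{\Psi_{ii}}\ge v,\qquad b_i\le(v-\eps/2)\sqrt{2a_0}.
\]
Sample from $A$ as in Step 2 of the proof of Theorem \ref{thm:four}. Then $\log n\sim a_0$. Since $n\le|A|/2$, the sample contains at least $n/4$ distinct indices with probability tending to one. Distinct indices in $A$ have $\Var_*(Z_i-Z_j)\ge2v^2-o(1)$. On this event, the Sudakov--Fernique inequality gives $V(J)\ge(\eps/2-o(1))\sqrt{2a_0}\to\infty$. This contradicts Eq.~\eqref{eq:V}.
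\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Part (a) follows from Theorem \ref{thm:boot}, since $6+2\sqrt{\log2}<8$ and $u=\halpha$.

For (b), fix an integer $c$ with $c^{-2}<\eps$, and let $\nu$ be any positive integer. Split time into $d$ blocks of $c^2\nu^2$ periods. In block $l$, run an independent simple random walk from zero, stopped when it reaches $\pm\nu$. Let $M_l$ be its value at the end of the block, and let $\tau_l$ be its number of steps. Index the portfolios by $i\in\{-1,1\}^d$. In block $l$, portfolio $i$ earns $c\,i_l$ times the increments of the stopped walk. The returns are martingale differences bounded by $c$, and
\[
u_i=\frac1{\nu\sqrt d}\sum_li_lM_l,\qquad \hSigma_{ij}=\frac1{\nu^2d}\sum_li_lj_l\tau_l .
\]
The expected time to reach $\pm\nu$ is $\nu^2$. Hence $\Ex\tau_l\le\nu^2$ and $\Prob[|M_l|=\nu]\ge1-c^{-2}$. By the law of large numbers, uniformly in $\nu$, we have $\hSigma_{ii}\le1+o_\Prob(1)$, and $\max_iu_i\ge(1-\eps)\sqrt d$ with probability tending to one. On the other hand,
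\[
\Ex_*\max_iZ_i=\sqrt{\frac2\pi}\,\frac1{\nu\sqrt d}\sum_l\sqrt{\tau_l}\le\Big(\sqrt{\frac2\pi}+o_\Prob(1)\Big)\sqrt d .
\]
By Gaussian concentration, the median differs from this mean by $O(1)$.

The maximizer of $u_i$ is $i^\star=(\operatorname{sign}M_l)_l$, where we use an independent fair sign if $M_l=0$. Reflecting each walk shows that $i^\star$ is uniform and independent of $(\tau_l)_l$. It is thus independent of $\hSigma$ and of the hurdles. Therefore
\[
\delta\ge\Prob[u_{i^\star}>h_{i^\star}]\ge\Ex\Big[\frac1N\#\{i:h_i<(1-\eps)\sqrt d\}\Big]-o(1). \qedhere
\]
\end{proof}

\end{document}
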